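# SHARP BOUNDS ON SURVIVAL UNDER MONOTONE DEPENDENT TRUNCATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. When survival time depends on onset date, a prevalent cohort determines each conditional survival function only up to a constant of proportionality. We ask which constants are possible if prognosis improves with onset date, in the sense of stochastic order up to a finite horizon. For uncensored data whose conditional survival functions are continuous and positive up to that horizon, we describe them all. The largest is $e^{-D}$, where $D$ is the length, in Funk's metric, of the path traced by the observed survival functions. This yields sharp bounds on overall survival and on the probability of being observed. The customary value of that probability, computed under independence, is impossible unless quasi-independence holds over the range of the truncation time. We give finite-sample confidence limits for the constants and the probability, and show that they converge to the sharp bounds. For twice-differentiable densities satisfying a positivity condition, the minimax rate for estimating the bounds is exactly $n^{-1/5}(\log n)^{-4/5}$.

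KEYWORDS. Dependent truncation, Funk metric, minimax rate, partial identification, polynomial approximation, product-limit estimator, stochastic order.

AMS SUBJECT CLASSIFICATION: Primary 62N02, Secondary 62G20.

SHORT TITLE. Monotone Dependent Truncation.

## 1. INTRODUCTION

A survey at time $t$ finds the patients whose disease began before $t$ and who are still alive. Cheng, Hall and Yang (2007) studied such data with no assumption linking onset date to survival time. They showed that, where it can be observed, each conditional survival function is identified up to a constant of proportionality. For the unidentified constants they proposed "working values", computed as if onset and survival were independent, and suggested examining values on both sides of these.

Their motivating example of dependence is progress in treatment, which has a known direction. We ask what the direction alone implies. If later onset means stochastically longer survival, which constants are possible, and is the working value among them?

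We impose the ordering up to a finite horizon beyond $t$, and assume that the observed conditional survival functions are continuous and positive up to that horizon. Every smooth distribution of this kind turns out to be compatible with improvement, even one in which recent patients have the highest observed hazard. Nevertheless, improvement gives explicit, sharp upper bounds on survival. Unless quasi-independence holds over the range of the truncation time, the working values of the observation probability and of survival to $t$ lie strictly above these bounds. Hence all values sufficiently near them are impossible too.

Most work on dependent truncation restores identifiability through a regression model (Wang *et al.*, 1993), a copula (Chaieb *et al.*, 2006) or covariates that explain the dependence (Wang *et al.*, 2024). The bias that dependent entry causes in the product-limit estimator has long been recognised; see Keiding and Moeschberger (1992). The closest work to ours is that of Qian and Betensky (2023). They gave assumption-free bounds, and narrowed them using limits on a hazard ratio linking the unobserved and observed regions, together with approximate knowledge of the truncation probability. We need neither input, and obtain a sharp bound on the truncation probability as a conclusion. Bounding a distribution through monotonicity in a covariate is in the spirit of Manski and Pepper (2000).

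Estimating our bounds means estimating the integral of a maximum. Lepski *et al.* (1999), Cai and Low (2011) and Han *et al.* (2020) treated sums and integrals of nonsmooth functions of a scalar, using polynomial approximation for upper bounds and moment matching for lower bounds. We use both ideas. Here, however, the maximum is over a continuum of survival times, with arbitrary ties. The main technical step is to approximate it within $\epsilon$ by a polynomial of degree $O(1/\epsilon)$, however many survival times compete. This gives the exact minimax rate for twice-differentiable densities.

Section 2 derives the bounds and compares them with the working values. Section 3 introduces confidence limits and estimators, section 4 gives an example, and section 5 states the sampling theory, which is proved in the appendices.

## 2. IDENTIFIABILITY UNDER IMPROVEMENT

**2.1. Model and definitions.** Let $X^*\in[0,t]$ be the onset time, $S^*>0$ the survival time and $U^*=t-X^*$ the truncation time. We observe $n$ independent copies of $(U,S)$, whose law $P$ is that of $(U^*,S^*)$ given $S^*>U^*$. Put $Q_u(s)=P(S>s\mid U=u)$, so that $Q_u(s)=1$ for $s\le u$. Fix a finite horizon $\tau>t$. We assume throughout that

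$$U\text{ has a density }g>0\text{ on }[0,t],\text{ and }Q_u(s)\text{ is continuous and positive on }[0,t]\times[0,\tau].\tag{2.1}$$

A *population* is a law of $(U^*,S^*)$ that produces $P$, with conditional survival functions $\bar F(s\mid u)$ such that $c(u)=\bar F(u\mid u)>0$ for all $u\in[0,t]$. Write $p=P(S^*>U^*)$, $\bar F(s)=P(S^*>s)$ and $\pi=\bar F(t)$. Then $U^*$ has density $pg/c$, $1/p=E\{1/c(U)\}$, and for almost every $u$,

$$\bar F(s\vee u\mid u)=c(u)\,Q_u(s)\quad\text{for all }s.\tag{2.2}$$

Thus $c(u)$, $p$ and $\pi$ are the unidentified constants of Cheng *et al.* (2007). Call a population *improving* if $\bar F(s\mid u)$ is nonincreasing in $u$ for each $s\le\tau$. Independence is a special case.

For survival functions $Q,\widetilde Q$ that equal 1 at zero and are positive at $\tau$, define

$$d(Q,\widetilde Q)=\sup_{0\le s\le\tau}\log\{\widetilde Q(s)/Q(s)\}.$$

This is nonnegative and satisfies the triangle inequality. It is Funk's asymmetric metric; see Papadopoulos and Troyanov (2014). The length of the path $v\mapsto Q_v$ over $[0,u]$ is

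$$D(u)=\sup\Big\{\sum_j d(Q_{u_{j-1}},Q_{u_j}):\ 0=u_0<\dots<u_r=u\Big\}.\tag{2.3}$$

It depends only on $P$, and lengths add over adjacent intervals. If $D(t)<\infty$ then $D$ is continuous. To see this, take a partition of $[0,t]$ whose sum is within $\epsilon$ of $D(t)$. Inserting points $u<v$ of one closed cell shows that $D(v)-D(u)\le d(Q_u,Q_v)+\epsilon$, and (2.1) applies.

**2.2. The possible constants of proportionality.**

**Theorem 1.** *Assume (2.1). An improving population exists if and only if $D(t)<\infty$. In that case:*

*(i) Up to null sets, the functions $c$ of improving populations are exactly the functions $be^{-D}$, where $b$ is positive, nonincreasing and right-continuous on $[0,t]$, with $b(0)=1$.*

*(ii) Put $c^+=e^{-D}$ and*

$$p^+=1\big/E\{e^{D(U)}\},\qquad \bar F^+(s)=p^+E\{e^{D(U)-D(s\wedge U)}I(S>s)\}.\tag{2.4}$$

*Every improving population has $c\le c^+$. The possible values of $p$ form the interval $(0,p^+]$, and those of $\bar F(s)$, for each $s>0$ with $P(S>s)>0$, form $(0,\bar F^+(s)]$. One improving population attains all the upper bounds at once.*

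*Proof.* In an improving population $c$ is nonincreasing, and $c(u)\ge\bar F(u\mid t)\to1$ as $u\to0$. The left side of (2.2) is nonincreasing in $u$ for $s\le\tau$. Hence, on the set $\mathcal U$ of full measure where (2.2) holds,

$$d(Q_u,Q_v)\le\log\{c(u)/c(v)\}\quad\text{for }u<v.$$

By (2.1), moving partition points slightly into $\mathcal U$ changes the sum in (2.3) arbitrarily little. Telescoping gives $D(v)\le-\log c(v)<\infty$ for all $v$, and $D(v)-D(u)\le\log\{c(u)/c(v)\}$ for $u<v$ in $\mathcal U$. So $c\le c^+$, and $ce^D$ has the form stated in (i).

Conversely, let $D(t)<\infty$ and $c=be^{-D}$. Give $U^*$ a density proportional to $g/c$, and put

$$\bar F(s\mid u)=c(s\wedge u)\,Q_u(s).\tag{2.5}$$

These are survival functions, and the population produces $P$. For fixed $s\le\tau$, (2.5) is constant in $u\ge s$. It is nonincreasing in $u\le s$, because $Q_v(s)\le e^{D(v)-D(u)}Q_u(s)$ for $u<v$. This proves existence and (i).

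The choice $b\equiv1$ gives (2.4). Call this the *extremal* population, and write $\bar F^+(s\mid u)$ for (2.5) in that case. Any improving population has $p\le p^+$. It also has $\bar F(s\mid u)\le\bar F^+(s\mid u)$ for almost all $u$: use (2.2) when $s\ge u$, and $\bar F(s\mid u)\le c(s)\le c^+(s)$ when $s<u$.

Its density of $U^*$ is the extremal density multiplied by the nondecreasing function $p/(p^+b)$. For $s\le\tau$ the function $\bar F^+(s\mid\cdot)$ is nonincreasing, so Chebyshev's association inequality gives $\bar F(s)\le\bar F^+(s)$. For $s>\tau$, use $\bar F(s)=pP(S>s)$.

Finally take $b(u)=e^{-\gamma u}$ in (2.5). Both $p$ and $\bar F(s)$ are continuous in $\gamma\ge0$. As $\gamma\to\infty$ we have $p\to0$, $U^*\to t$ in probability, and $\bar F(s)\le Ee^{-\gamma(s\wedge U^*)}\to0$. ∎

**2.3. A formula for the length.** Suppose $H(s,u)=\partial\log Q_u(s)/\partial u$ exists and is continuous on $\Delta=\{(s,u):0\le u\le t,\ u\le s\le\tau\}$. Then

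$$D(u)=\int_0^u\max_{v\le s\le\tau}H(s,v)\,dv.\tag{2.6}$$

Indeed, the integrand is continuous, and it is nonnegative because $Q_u(v)\le1=Q_v(v)$ forces $H(v,v)\ge0$. For $u<u'$, the quantity $\log\{Q_{u'}(s)/Q_u(s)\}$ is zero if $s\le u$, and equals $\int_u^{u'\wedge s}H(s,v)\,dv$ otherwise. This gives "$\le$" in (2.6). For the reverse inequality, take a fine partition, and in each cell $[u,u']$ choose $s$ to maximise $H(\cdot,u')$.

In particular $D(t)<\infty$, so no such $P$ contradicts improvement.

If the observed hazard $\lambda(s\mid u)$ is continuously differentiable, then

$$H(s,v)=\lambda(v\mid v)-\int_v^s\frac{\partial\lambda(r\mid v)}{\partial v}\,dr.$$

When this hazard is nondecreasing in the truncation time, $D(u)=\int_0^u\lambda(v\mid v)\,dv$. This is the cumulative hazard along the truncation boundary. The extremal population then has hazard $\lambda(s\mid s\wedge u)$, so strengthening stochastic order to hazard order would not lower the bounds.

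**2.4. Comparison with the working values.** Let $R(s)=P(U\le s<S)$. The population version of the product-limit estimator (Woodroofe, 1985) gives the working values

$$c^\circ(u)=\exp\Big(-\int_0^u\frac{dF_S}{R}\Big),\qquad p^\circ=1\big/E\{1/c^\circ(U)\},\qquad\pi^\circ=c^\circ(t).$$

Put $\pi^+=\bar F^+(t)$. Say that $P$ is *quasi-independent on* $[0,t]$ if, for some positive function $q$, $Q_u(s)=q(s)/q(u)$ whenever $0\le u\le s\le t$.

**Theorem 2.** *Assume (2.1) and $D(t)<\infty$. Then $c^\circ\ge\max(c^+,\bar F^+)$ on $[0,t]$. Unless $P$ is quasi-independent on $[0,t]$, we have $p^\circ>p^+$ and $\pi^\circ>\pi^+$, so no improving population has either working value.*

*Proof.* Work in the extremal population. Let $G$ and $G^*$ be the distribution functions of $U$ and $U^*$, and put $a(s)=P(S^*>s\mid U^*\le s)$ for $0<s\le t$. Improvement gives $a\ge\max(c^+,\bar F^+)$, and hence $a(0+)=1$.

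We have $R=G-F_S$, $p^+R=aG^*$ and $p^+dG=c^+dG^*$. These functions are continuous and locally of bounded variation on $(0,t]$, so

$$\frac{dF_S}R=\frac{dG}R-d\log R=-d\log a-\Big(1-\frac{c^+}a\Big)\,d\log G^*.$$

Integrate from $\epsilon$ to $s$ and let $\epsilon\to0$. Monotone convergence gives

$$c^\circ(s)=a(s)\exp\Big\{\int_0^s\Big(1-\frac{c^+}a\Big)\,d\log G^*\Big\}\ge a(s).\tag{2.7}$$

If quasi-independence fails, then $c^+(u)Q_u(s)>c^+(s)$ for some $u<s\le t$. By continuity, $a>c^+$ on an interval. There $c^\circ>c^+$, so $p^\circ>p^+$. The integral in (2.7) is also positive at $s=t$, so $\pi^\circ>a(t)=\pi^+$. ∎

## 3. METHODOLOGY

**3.1. Confidence limits.** Length is lower semicontinuous, so it is natural to seek one-sided limits, as in Donoho (1988). Fix $\alpha\in(0,1)$. For $N\ge2$, divide $[0,t]$ into equal consecutive bins $I_1,\dots,I_N$. Let $\widehat Q_j$ be the empirical survival function of those $S_i$ with $U_i\in I_j$. Let $m_N$ be the smallest bin count, and put

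$$q_N=\min_j\widehat Q_j(\tau),\qquad\beta_N=Nm_N^{-1/2}\big[1.3+\{\tfrac12\log(2/\alpha)\}^{1/2}\big].$$

When $m_N>0$ and $q_N>\beta_N$, define the penalised length

$$\check D_N(u)=\sum_{j\,:\,(j+1)t/N\le u}d(\widehat Q_j,\widehat Q_{j+1})-\frac{2\beta_N}{q_N-\beta_N}.\tag{3.1}$$

Otherwise put $\check D_N=0$. With $\epsilon_n=\{\log(4/\alpha)/(2n)\}^{1/2}$, our limits are

$$\check D=\max\big(0,\max_N\check D_N\big),\qquad\frac1{\check p}=\max\Big\{1,\ \frac1n\sum_ie^{\check D(U_i)}-\epsilon_ne^{\check D(t)}\Big\}.\tag{3.2}$$

No bandwidth has to be chosen.

**3.2. Point estimators.** Put $A(s,u)=g(u)Q_u(s)$, and let $A'$ denote its derivative in $u$. When $g$ is smooth, (2.6) becomes

$$D(u)=\int_0^u\mu(v)\,dv-\log\frac{g(u)}{g(0)},\qquad\mu(v)=\max_{v\le s\le\tau}\frac{A'(s,v)}{A(s,v)}.\tag{3.3}$$

We use half the data to form a kernel estimator of $A'$, with error of order $(n^{-1}\log n)^{1/5}$. We regard $\mu(v)$ as a function of the errors of that estimator, and approximate this function by a polynomial of degree of order $\log n$. The polynomial is then estimated without bias from the remaining data. The resulting estimator of $\mu(v)$ is noisy, but integration over $v$ makes the noise negligible. Appendix III gives the full construction of the estimator $\widehat D$.

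Estimators $\hat p$ of $p^+$ and $\widehat F$ of $F^+=1-\bar F^+$ are obtained by putting $\widehat D$ and sample means into (2.4).

## 4. NUMERICAL ILLUSTRATION

Let $g(u)$ be proportional to $e^{-u}$. Given $U=u$, let $S-u$ be exponential with rate $1+\gamma u$, where $\gamma>-1/t$. Then $H(s,u)=1+2\gamma u-\gamma s$, and (2.6) gives

$$D(u)=\begin{cases}u+\gamma u^2/2,&\gamma\ge0,\\ u+|\gamma|\,u(\tau-u),&\gamma<0.\end{cases}$$

Among patients at risk at $s\le t$, the density of $U$ is proportional to $e^{-\gamma u(s-u)}$, which is symmetric about $s/2$. Their mean hazard is therefore $1+\gamma s/2$, and $c^\circ(u)=\exp(-u-\gamma u^2/4)$.

For $\gamma\ge0$ the working value exceeds the largest possible value by the factor $\exp(\gamma u^2/4)$, which is unbounded in $\gamma$. With $t=1$ and $\gamma=2$, it suggests that 22% of the earliest cohort lived until the survey. Improvement allows less than 14%.

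For $\gamma<0$, recent patients have the higher observed hazard. Improvement remains possible, provided earlier cohorts suffered enough deaths before the survey. The factor is then $\exp\{|\gamma|u(\tau-3u/4)\}$.

## 5. THEORETICAL PROPERTIES

Fix $C_0\ge2\max(t^{-1},te^\tau)$. Let $\mathcal P$ be the class of laws $P$ having a density $f(s,u)$ on $\Delta$ and satisfying

$$\begin{gathered}f\text{ on }\Delta,\text{ and }A(\tau,\cdot)\text{ on }[0,t],\text{ have continuous derivatives}\\ \text{of orders }0,1,2\text{ bounded by }C_0;\quad\text{and }A(\tau,\cdot)\ge1/C_0.\end{gathered}\tag{5.1}$$

This is a uniform version of conditions (5.1) and (5.2) of Cheng *et al.* (2007). It implies our (2.1) and (2.6).

**Theorem 3.** *Assume (2.1) and $D(t)<\infty$. For every $n$, with probability at least $1-\alpha$, we have $\check D\le D$ on $[0,t]$ and $\check p\ge p^+$. On this event every improving population satisfies $c\le e^{-\check D}$ and $p\le\check p$. Moreover,*

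$$\sup_u|\check D(u)-D(u)|+|\check p-p^+|\to0$$

*in probability, and this quantity is $O_p(n^{-1/5})$ uniformly over $\mathcal P$.*

**Theorem 4.** *Let $r_n=n^{-1/5}(\log n)^{-4/5}$. There are constants $C_1,C_2>0$, depending only on $t$, $\tau$ and $C_0$, such that*

$$\sup_{P\in\mathcal P}P\Big\{\sup_u|\widehat D-D|+|\hat p-p^+|+\sup_s|\widehat F-F^+|>C_1r_n\Big\}\to0,\tag{5.2}$$

*while, if $\theta$ is any of $p^+$, $\pi^+$ and $D(t)$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}P\{|\hat\theta-\theta|>C_2r_n\}\ge\tfrac12.\tag{5.3}$$

The estimator in (5.2) uses $C_0$, and is designed to establish the rate rather than for routine use. The limits (3.2) are simple to compute and come within a factor $(\log n)^{4/5}$ of that rate. We do not know whether limits valid under (2.1) alone can remove the factor.

## APPENDIX I: PROOF OF THEOREM 3

Put $\bar Q_j(s)=P(S>s\mid U\in I_j)$ and $w_j=E\{e^{D(U)}\mid U\in I_j\}$. Let $D_N(u)$ be the sum in (3.1) with $\bar Q_j$ in place of $\widehat Q_j$. Average the inequality $Q_ve^{D(u)}\le Q_ue^{D(v)}$ over $u\in I_j$ and $v\in I_{j+1}$. This gives $d(\bar Q_j,\bar Q_{j+1})\le\log(w_{j+1}/w_j)$, and telescoping gives $D_N\le D$.

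Condition on the bin to which each observation belongs, and suppose $m_N>0$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2mx^2}$ the probability that an empirical distribution function of $m$ observations errs anywhere by more than $x$. Hence $Z_N=\sum_j\|\widehat Q_j-\bar Q_j\|_\infty$ has mean at most $1.3Nm_N^{-1/2}$.

Changing one observation changes $Z_N$ by at most the reciprocal of its bin count, and the squares of these bounds sum to at most $N/m_N$. The bounded differences inequality (McDiarmid, 1989) gives

$$P(m_N>0,\ Z_N>\beta_N)\le(\alpha/2)^N.\tag{A.1}$$

If $Z_N\le\beta_N<q_N$, then all $\widehat Q_j$ and $\bar Q_j$ are at least $q_N-\beta_N$ on $[0,\tau]$. Each appears in at most two terms of the sum, so

$$D_N-\frac{4\beta_N}{q_N-\beta_N}\le\check D_N\le D_N.\tag{A.2}$$

Summing (A.1) over $N\ge2$ shows that $\check D\le D$ with probability at least $1-\alpha/2$. Since $\check D$ is nondecreasing, the empirical distribution function $G_n$ of the $U_i$ satisfies

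$$\Big|\int e^{\check D}\,d(G_n-G)\Big|\le e^{\check D(t)}\|G_n-G\|_\infty.\tag{A.3}$$

As $P(\|G_n-G\|_\infty>\epsilon_n)\le\alpha/2$, the coverage statement follows.

For fixed $N$, $\sup|\check D_N-D_N|=O_p(n^{-1/2})$. With probability at least $1-2^{-N_0}$, $\check D_N\le D$ for all $N>N_0$. Thus $\sup(\check D-D)_+=O_p(n^{-1/2})$, and this holds uniformly over $\mathcal P$.

Given a partition of $[0,u]$, choose bins inside $[0,u]$ within $2t/N$ of its points. The triangle inequality and (2.1) show that $\liminf D_N(u)$ is at least the partition sum. So $D_N(u)\to D(u)$, and $\check D(u)\to D(u)$ in probability. The convergence is uniform because $\check D$ is monotone and $D$ is continuous.

On $\mathcal P$, the functions $H$ and $D'$ are uniformly Lipschitz, and $Q_u(s)$ has two bounded derivatives in $u$ on $\Delta$. Put $u_j=E(U\mid U\in I_j)$. For $s\ge(j+1)t/N$ and $i=j,j+1$, Taylor expansion gives $\log\bar Q_i(s)=\log Q_{u_i}(s)+O(N^{-2})$. Choosing $s$ to maximise $H\{\cdot,(j+1)t/N\}$, we obtain

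$$d(\bar Q_j,\bar Q_{j+1})\ge D(u_{j+1})-D(u_j)-O(N^{-2}).$$

Hence $D_N\ge D-O(N^{-1})$. Take $N=\lceil n^{1/5}\rceil$. With probability tending to one, $m_N$ is of order $n/N$, $Z_N\le\beta_N=O(n^{-1/5})$, and $q_N$ is bounded away from zero. Now (A.2) gives the rate for $\check D$. The claims about $\check p$ follow from (A.3). ∎

## APPENDIX II: POLYNOMIAL APPROXIMATION OF A MAXIMUM

Take a complete binary tree of any finite depth, and write $|\nu|$ for the depth of node $\nu$, the root having depth 0. Attach to each node variables $x_{\nu l}\in[-1,1]$, $l\ge0$. For a leaf $s$, put

$$z_\nu=\sum_{l\ge0}2^{-l}x_{\nu l},\qquad e_s=\sum_{\nu\preceq s}2^{-4|\nu|/5}z_\nu,$$

the second sum being over the path from the root to $s$. Then $|e_s|<5$.

For a polynomial $\Pi$ in finitely many of the variables, let $\|\Pi\|_*$ be its value when each coefficient is replaced by its absolute value and each $x_{\nu l}$ by $8^{l+1}$. This norm is submultiplicative. In this appendix $C$ denotes absolute constants.

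**Lemma.** *Let $0<\epsilon\le1$, let $\gamma_s\in(0,1]$, and let $\omega_s$ be real numbers with $\max_s\omega_s=0$. There is a polynomial $\Pi$ of degree at most $C/\epsilon$, with $\|\Pi\|_*\le e^{C/\epsilon}$, such that for all $x$,*

$$\big|\Pi(x)-\max_s(\omega_s+\gamma_se_s)\big|\le\epsilon.$$

Step 2 of the proof uses the observation of Nisan and Szegedy (1994) that a disjunction of $B$ bits can be approximated in degree $O(B^{1/2})$. Alternating this with error reduction is an idea from quantum search; see Høyer *et al.* (2003).

*Proof.* A *routine of cost* $T$ is a finite family of polynomials $\rho_i$ of degree at most $T$, with $\sum_i\|\rho_i\|_*\le e^T$, whose values form a probability vector for every $x$. We regard $\rho_i(x)$ as the probability of outcome $i$.

Running one routine and then another, which may depend on the first outcome, multiplies probabilities and so adds costs. Merging outcomes does not increase cost. In particular, a majority vote over $O(m)$ repetitions reduces an error probability of $1/4$ to $2^{-m}$.

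We also use the following fact, obtained by expanding in Chebyshev polynomials. A univariate polynomial of degree $m$, bounded by 1 on $[0,1]$, has coefficients with absolute sum at most $e^{C(m+1)}$.

*Step 1: for $\epsilon\le1$, a routine of cost $C/\epsilon$ reports $z_\nu$ with mean absolute error at most $\epsilon$.*

Let $\vartheta_1,\dots,\vartheta_{4L}$ be equally spaced angles. Let $\mathcal J(\vartheta)$ be proportional to Jackson's kernel $\{\sin(L\vartheta/2)/\sin(\vartheta/2)\}^4$. Averaging over these angles integrates trigonometric polynomials of degree below $4L$ exactly. We may therefore normalise $\mathcal J$ so that, for all $\vartheta$,

$$\sum_i\mathcal J(\vartheta\pm\vartheta_i)=1,\qquad\sum_i\mathcal J(\vartheta\pm\vartheta_i)\sin^2\{(\vartheta\pm\vartheta_i)/2\}\le CL^{-2}.$$

Write $x_{\nu l}=\cos\vartheta$, and report $\cos\vartheta_i$ with probability $\frac12\{\mathcal J(\vartheta-\vartheta_i)+\mathcal J(\vartheta+\vartheta_i)\}$. This probability is a polynomial in $x_{\nu l}$ of degree below $2L$. The routine has cost $CL(l+1)$ and mean absolute error at most $C/L$.

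Apply it with $L=\lceil2^{-l/2}/\epsilon\rceil$ when $2^{-l/2}\ge\epsilon$, and report zero for the other $l$. The mean error in $z_\nu$ is at most $C\epsilon\sum_l2^{-l/2}$, and the cost is at most $C\epsilon^{-1}\sum_l(l+1)2^{-l/2}$. Rescaling $\epsilon$ completes the step.

*Step 2: there is an absolute constant $\Gamma$ with the following property. For all $\epsilon>0$ and all real $\omega_s$, a routine of cost $\Gamma/\epsilon$ reports the sign of $M=\max_s(\omega_s+e_s)$, with error probability at most $1/4$ whenever $|M|\ge\epsilon$.*

If $\epsilon\ge5$, report the sign of $\max_s\omega_s$, at no cost. For $\epsilon<5$ we use induction on the depth of the tree. Let $B=2^{2i}$ be a constant to be chosen.

By Step 1, read each $z_\nu$ with $|\nu|<2i$ to mean error $\epsilon/(24B)$, at total cost $CB^2/\epsilon$. Substituting the readings changes $M$ to a value $M'$. By Markov's inequality, $|M'-M|\le\epsilon/2$ with probability at least $11/12$. If the depth of the tree is below $2i$, report the sign of $M'$.

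Otherwise $B^{4/5}M'=\max(M_1,\dots,M_B)$. Each $M_j$ has the same form as $M$, for a subtree rooted at depth $2i$, with constants determined by the readings. Put $\epsilon'=B^{4/5}\epsilon/2$. Induction and majority vote give routines of cost $T=C\Gamma(\log B)/\epsilon'$ for the signs of the $M_j$. Each errs with probability at most $1/(300B)$ when $|M_j|\ge\epsilon'$.

Let $y\in[0,1]$ be the average of their probabilities of reporting "positive". It is a polynomial of degree at most $T$, with $\|y\|_*\le e^T$. Provided $|M'-M|\le\epsilon/2$, we have $y\ge1/(2B)$ if $M\ge\epsilon$, and $y\le1/(300B)$ if $M\le-\epsilon$.

With $L=5B^{1/2}$, define a polynomial $\Phi$ of degree $L-1$ by

$$\Phi(\sin^2\vartheta)=1-\Big(\frac{\sin L\vartheta}{L\sin\vartheta}\Big)^2=\frac2{L^2}\sum_{j,j'=1}^L\sin^2\{(j-j')\vartheta\}.$$

It maps $[0,1]$ into itself, and $1-(L^2y)^{-1}\le\Phi(y)\le L^2y$. Report "positive" with probability $\Phi(y)$. This costs at most $L(T+C)$ and adds at most $1/12$ to the error probability. Since $\epsilon<5$, the total cost is at most

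$$\epsilon^{-1}\big(CB^2+C\,\Gamma B^{-3/10}\log B\big).$$

Choose $B$ so that $CB^{-3/10}\log B\le\frac12$, and then take $\Gamma=2CB^2$.

*Step 3: bisection.*

Now let $M=\max_s(\omega_s+\gamma_se_s)$, which lies in $[-5,5]$. For any $y$, the quantity $\max_s\{(\omega_s-y)/\gamma_s+e_s\}$ has the sign of $M-y$ and at least its absolute value. So Step 2 can compare $M$ with $y$.

Put $\lambda_i=10(3/4)^i$, and let $m$ be the least integer with $\lambda_m\le\epsilon/3$. Start from $[-5,5]$. At stage $i=0,\dots,m-1$, compare $M$ with the midpoint of the current interval, with margin $\lambda_i/4$ and error probability $2^{-(m-i)}$. Discard the outer quarter on the side opposite to the answer. Report the midpoint of the final interval.

If $M$ is first discarded at stage $i$, that comparison was in error, and the final error is at most $\lambda_i$. The mean absolute error is therefore at most

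$$\lambda_m+\sum_{i<m}2^{-(m-i)}\lambda_i\le3\lambda_m\le\epsilon.$$

The cost is at most $C\sum_{i<m}(m-i)/\lambda_i\le C/\epsilon$. Take $\Pi(x)$ to be the mean of the reported value. ∎

## APPENDIX III: PROOF OF THEOREM 4

Constants now depend only on $t$, $\tau$ and $C_0$, all orders are uniform over $\mathcal P$, and $n$ is large. Write $P\phi=E\phi(U,S)$, and put $k=\log n$ and $h=(k/n)^{1/5}$. Then $r_n=h/k$.

**Proof of (5.2).** *Discretisation.* Put $\ell=n^{-1/7}$, and choose $J$ with $n^{1/4}\le2^J<2n^{1/4}$. We estimate $\mu(v)$ at the multiples $v$ of $t/n$ in $[\ell,t]$.

For each such $v$, form the tree of dyadic subintervals of $(v,\tau]$ down to depth $J$, and identify each leaf with its right endpoint $s$. Let $E_\nu$ be $(\tau,\infty)$ if $\nu$ is the root, the sibling of $\nu$ if $\nu$ is a left child, and empty otherwise. Then $(s,\infty)$ is the disjoint union of the $E_\nu$ with $\nu\preceq s$. With $A_\nu(u)=g(u)P(S\in E_\nu\mid U=u)$, it follows that

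$$A'(s,v)=\sum_{\nu\preceq s}A_\nu'(v).$$

On $[0,v]$, $A_\nu$ and its first two derivatives are $O(2^{-|\nu|})$.

*Kernel expansion.* Let $K(z)=(12z+6)I(-1\le z\le0)$, so that $\int K=0$ and $\int zK(z)\,dz=1$. For $|\nu|=j$ and $l\ge0$, put $\eta=h2^{j/5-l}$, which is at most $\ell$, and

$$\psi_{\nu l}(u,s)=\eta^{-2}K\{(u-v)/\eta\}\,I(s\in E_\nu).$$

Taylor expansion and direct integration give

$$|P\psi_{\nu l}-A_\nu'(v)|\le C2^{-j}\eta=Ch2^{-4j/5-l},\qquad P\psi_{\nu l}^2\le C2^{-j}\eta^{-3}.$$

For a large constant $\kappa$, define $\phi_{\nu l}=(\psi_{\nu l}-\psi_{\nu,l-1})/(\kappa h2^{-4j/5-l})$, with $\psi_{\nu,-1}=0$. Then

$$|P\phi_{\nu l}|\le1\quad(l\ge1),\qquad P\phi_{\nu l}^2\le\frac{C\,2^{5l}n}{\kappa^2k}\quad(l\ge0),\qquad\|\phi_{\nu0}\|_\infty\le Cn^{7/10}.\tag{A.4}$$

Let $y_{\nu0}$ be the mean of $\phi_{\nu0}$ over the first half of the sample, and let $y_{\nu l}=0$ for $l\ge1$. Put $x_{\nu l}=P\phi_{\nu l}-y_{\nu l}$. Telescoping in $l$ gives the exact identity

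$$A'(s,v)=\widetilde A'(s,v)+\kappa h\,e_s(x),\qquad\widetilde A'(s,v)=\kappa h\sum_{\nu\preceq s}2^{-4|\nu|/5}y_{\nu0}.\tag{A.5}$$

By (A.4) and Bernstein's inequality, $P(|x_{\nu0}|>1)\le n^{-2}$ if $\kappa$ is large. There are $O(n^{5/4})$ pairs $(v,\nu)$. So with probability tending to one, all the $x_{\nu l}$ lie in $[-1,1]$.

From the same half, let $\widetilde A(s,v)$ be the larger of $1/C_0$ and the mean of $n^{1/4}I(v-n^{-1/4}<U\le v,\ S>s)$. Let $\tilde g$ be a histogram with $\lceil n^{1/4}\rceil$ equal bins, also bounded below by $1/C_0$. By Bernstein's inequality, with probability tending to one both have errors $O(n^{-1/4})$, uniformly over the grid and over $[0,t]$ respectively. We condition on the first half and assume that these events occur.

*Polynomial approximation.* Define, with maxima taken over leaves,

$$\tilde\mu(v)=\max_s\frac{\widetilde A'(s,v)}{\widetilde A(s,v)},\qquad\omega_s=\frac{\widetilde A'(s,v)/\widetilde A(s,v)-\tilde\mu(v)}{C_0\kappa h},\qquad\gamma_s=\frac1{C_0\widetilde A(s,v)}.$$

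Since $A'/A$ is Lipschitz on $\Delta$, (A.5) gives

$$\mu(v)=\tilde\mu(v)+C_0\kappa h\max_s(\omega_s+\gamma_se_s)+O(n^{-1/4}).$$

Apply the lemma with $\epsilon$ a sufficiently large constant multiple of $1/k$. It gives a polynomial $\Pi_v$, computable from the first half, of degree at most $k$ and with $\|\Pi_v\|_*\le n^{1/100}$, such that

$$\mu(v)=\tilde\mu(v)+C_0\kappa h\,\Pi_v(x)+O(r_n).\tag{A.6}$$

*Unbiased estimation.* Take an independent Poisson number, with mean $n/4$, of observations from the second half. If there are too few, which has exponentially small probability, set $\widehat D=0$. We may thus treat the selected points $Z$ as a Poisson process with intensity $nP/4$.

Consider a monomial $x_1\cdots x_r$ in the variables, with $r\le k$ and repetitions allowed. Let $\phi_i$, $y_i$ and $l_i$ correspond to its factors. Estimate the monomial by the coefficient of $a_1\cdots a_r$ in

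$$W(a)=\exp\Big(-\sum_ia_iy_i\Big)\prod_Z\Big\{1+\frac4n\sum_ia_i\phi_i(Z)\Big\}.$$

The generating functional of the Poisson process gives $EW(a)=\exp(\sum_ia_ix_i)$, so this estimator is unbiased. It also gives

$$E\{W(a)W(a')\}=\exp\Big\{\sum_i(a_i+a_i')x_i+\sum_{i,j}a_ia_j'V_{ij}\Big\},\qquad V_{ij}=\frac4nP(\phi_i\phi_j).$$

By (A.4), $|V_{ij}|\le8^{l_i+l_j}/k$ if $\kappa$ is large. The second moment of the estimator is the coefficient of $a_1\cdots a_ra_1'\cdots a_r'$, which is a sum over partial matchings of the two sets of indices. It is at most

$$\prod_i64^{l_i}\sum_{m=0}^r\binom rm^2\frac{m!}{k^m}\le2^r\prod_i64^{l_i}\le\prod_i(8^{l_i+1})^2.$$

By linearity we obtain an unbiased estimator $\widehat\Pi_v$ of $\Pi_v(x)$, with $L_2$ norm at most $\|\Pi_v\|_*$. It depends only on the points with $U\in[v-\ell,v]$.

*Integration.* Put $\hat\mu(v)=\tilde\mu(v)+C_0\kappa h\widehat\Pi_v$. Let $v(w)$ be the least grid point not below $w$, and define

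$$\widehat D(u)=\int_0^u\hat\mu\{v(w)\}\,dw-\log\{\tilde g(u)/\tilde g(0)\}.$$

The function $\mu$ is Lipschitz, so replacing $w$ by $v(w)$ in (3.3) costs $O(\ell^2+n^{-1})=o(r_n)$. By (A.6), uniformly in $u$,

$$\widehat D(u)-D(u)=\int_0^u\xi(w)\,dw+O(r_n).$$

Here $\xi$ is centred, has standard deviation at most $\sigma=Chn^{1/100}$, and has independent values at points more than $3\ell$ apart.

Divide $[0,t]$ into $O(\ell^{-1/2})$ blocks of length at most $\ell^{1/2}$. The integral of $\xi$ over a block has $L_2$ norm $O(\sigma\ell^{3/4})$, and that of $|\xi|$ has $L_2$ norm at most $\sigma\ell^{1/2}$. Sum the former over blocks, and bound the maximum of the latter by the root of their sum of squares. This gives

$$E\sup_u\Big|\int_0^u\xi\Big|=O(\sigma\ell^{1/4})=O(hn^{1/100-1/28})=o(r_n).$$

So (5.2) holds for $\widehat D$. Replacing $\widehat D$ by $D$ in $\hat p$ and $\widehat F$ changes them by $O(r_n)$. What remains involves only the empirical distribution functions of $U$ and $S$ and integrals of $e^D$ against the former. Its error is $O_p(n^{-1/2})$, uniformly in $s$. ∎

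**Proof of (5.3).** Let $P_0$ make $U$ uniform on $[0,t]$ and $S-U$ an independent standard exponential variable. Let $\varphi$ be smooth, with support in $(t,\tau)$ and range $[0,1]$. Let $\chi$ be smooth, with support in $(0,1)$, rising monotonically to 1 and then falling monotonically. With $N=\lceil1/h\rceil$ and $\xi_1,\dots,\xi_N\in[-1,1]$, put

$$\zeta(u)=\delta N^{-2}\sum_i\xi_i\,\chi(Nu/t-i+1),\qquad Q_u(s)=e^{u-s}\{1+\varphi(s)\zeta(u)\}\quad(s\ge u).$$

Keep $U$ uniform. The resulting law has density $1+(\varphi-\varphi')(s)\zeta(u)$ with respect to $P_0$, and belongs to $\mathcal P$ if the constant $\delta>0$ is small.

By (2.6), $D'=1+(\zeta')_+/(1+\zeta)$. The second term integrates over the $i$th cell to $|\log(1+\delta N^{-2}\xi_i)|$. Therefore, uniformly in $u$,

$$D(u)=u+\delta N^{-2}\sum_{i\le Nu/t}|\xi_i|+O(N^{-2}).\tag{A.7}$$

Let $L$ be the least even integer exceeding $e^2k$. There are two probability measures on $[-1,1]$ whose first $L$ moments agree and whose absolute means satisfy $m_1-m_0\ge c_*/L$, with $c_*>0$ absolute. This is Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem that the best uniform approximation of $|x|$ in degree $L$ has error of exact order $1/L$.

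Draw the $\xi_i$ independently from measure $j$, for $j=0$ or 1. By (A.7) and Kolmogorov's inequality,

$$\sup_u\big|D(u)-u\{1+\delta m_j/(Nt)\}\big|=O_p(N^{-3/2})=o_p(r_n).$$

The two slopes differ by at least a constant multiple of $1/(NL)$, which is of order $r_n$. Also $1/p^+=t^{-1}\int_0^te^D$ and $\pi^+=p^+P(S>t)$, and $P(S>t)$ is the same for all these laws. Hence each choice of $\theta$ concentrates, within $o_p(r_n)$, at two values that are at least $3C_2r_n$ apart for some $C_2>0$.

It remains to show that the two mixtures cannot be distinguished. Condition on $U_1,\dots,U_n$, whose law is common to both. The cells are then independent, and with probability tending to one each holds at most $2n/N$ observations.

The likelihood ratio for cell $i$, relative to $P_0$, is $\prod_j(1+\xi_iw_j)$. Under $P_0$ the $w_j$ are independent and centred, and

$$\sum_jEw_j^2\le C\delta^2nN^{-5}\le k$$

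for small $\delta$. The product equals $\sum_r\xi_i^r\sigma_r$, where $\sigma_r$ is the $r$th elementary symmetric function of the $w_j$. The $\sigma_r$ are orthogonal, and $E\sigma_r^2\le k^r/r!$. The first $L$ moments agree, so the squared $L_2$ distance between the two mixed likelihood ratios is at most

$$4\sum_{r>L}k^r/r!\le4\sum_{r>L}e^{-r}\le4n^{-7}.$$

Summing over the $N$ cells shows that the total variation distance between the mixtures tends to zero. The two error probabilities of any test therefore sum to at least $1-o(1)$. Applying this to the test that chooses the value nearer to $\hat\theta$ gives (5.3). ∎
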